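# On the Convergence of Muon, One Singular Value at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard convergence bounds for Muon charge every direction for the total curvature along the update, so one sharp direction degrades the guarantee for all the others. We show that this coupling essentially disappears when Muon is run without momentum. On every nonconvex loss with a Lipschitz Hessian, each singular value of the gradient falls below a floor set by the matching eigenvalue of a curvature matrix, up to an error that involves the Hessian only at initialization. The proof uses a Lyapunov function in which the second-order term cancels exactly. As a result, one stepsize lets a flat layer, or the flat part of a layer, converge at its own rate to leading order. The advantage over Gradient Descent (GD) can be arbitrarily large in a fixed dimension, and Muon's dimension factor for Frobenius norm stationarity drops from $r$ to $\sqrt r$. Matching lower bounds determine the complexity of constant-stepsize Muon in these settings for every momentum parameter bounded away from one. They also show that any fixed positive momentum destroys the effect in the worst case.

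## 1 Introduction

Neural network losses have very uneven curvature. Their Hessians have a few large eigenvalues above a flat bulk (Sagun et al., 2017), and the scale of the spectrum differs between layers (Zhang et al., 2024). GD must respect the sharpest direction and therefore crawls along the rest. Muon (Jordan et al., 2024) orthogonalizes each matrix update, and a common explanation of its success is that flat directions then keep moving.

Shen et al. (2026) made an important step toward this explanation. Assuming only a third-derivative bound $s_*$, they showed that Muon with stepsize $\eta$ and no momentum satisfies
$$
\frac1T\sum_{t<T}\|\nabla f(W_t)\|_*\le \frac{\Delta}{\eta T}+\frac{\eta J}{2}+\frac{s_*\eta^2}{6}. \tag{1}
$$
Here $\Delta$ is the initial gap and $J$ is the time average of the curvature $J_t$ along the update. They interpret $J$ as an average over singular values, which favors low-rank Hessians. However, a single sharp direction can dominate $J$, and (1) then guarantees no faster progress in the flat directions than in the sharp one.

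The scalar $J_t$ is the trace of a natural symmetric matrix $\mathbf J_t$. We prove that (1) is essentially the trace of a matrix law, one consequence of which is
$$
\frac1T\sum_{t<T}\sum_i\Big(\sigma_i(\nabla f(W_t))-\eta\lambda_i(\mathbf J_t)\Big)_+\le \frac{2\Delta}{\eta T}+\frac{\eta L_0}{4T}+s_*\eta^2 , \tag{2}
$$
where $L_0$ is the curvature at $W_0$. No convexity, Kronecker structure or alignment is needed, and the sharp directions may move during training.

Let $\phi$ be a measure of the gradient, such as the norm of one layer or the sum of all but the top $k$ singular values. Let $L_\phi$ be the curvature that $\phi$ sees, and let $L_*\ge L_\phi$ be the total curvature. We deduce that Muon with momentum $\beta$ reaches $\phi(\nabla f)\le\epsilon$ in $O(\mathcal T)$ iterations, where
$$
\mathcal T=\min\left\{\frac{L_*\Delta}{\epsilon^2},\;\; \frac{(L_\phi+\beta L_*)\Delta}{\epsilon^2}+\frac{\sqrt{s_*}\,\Delta}{\epsilon^{3/2}}+\frac{\sqrt{L_*\Delta}}{\epsilon}\right\}. \tag{3}
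$$
The first entry is the known bound. For the two measures above, and for the Frobenius norm, we prove that every term of (3) is necessary for constant stepsizes. We also obtain faster function-value rates when the ill-conditioning lies between layers.

## 2 Related Work

Muon's direction is steepest descent in the spectral norm (Bernstein and Newhouse, 2024). Nonconvex rates were given by Li and Hong (2025), Pethick et al. (2025), Kovalev (2025) and Shen et al. (2026). Like the analysis of sign descent by Bernstein et al. (2018), they bound the one-step change of the loss and pay for the total curvature. Riabinin et al. (2025) obtain layerwise guarantees using stepsizes tuned to each layer. Tao et al. (2026) give a complexity separation from SGD, and Zhang and Lin (2026) exploit Lipschitz Hessians through a modified algorithm.

Compared with these works, we keep the algorithm and its single stepsize and change the quantity that is shown to decrease. To our knowledge, (2) is the first guarantee for general nonconvex losses that controls each singular value of Muon's gradient by its own curvature.

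**Muon and curvature.** Davis and Drusvyatskiy (2025) and Wang et al. (2026) compare optimizers through their one-step decrease. Ma et al. (2026) prove rates free of the condition number for structured problems by reducing the dynamics to scalar sequences. Our lower bounds reuse two known devices: confinement of fixed-step iterates to a grid (Gonon et al., 2026), and reduction to sign descent on diagonal matrices (Parshakova et al., 2026).

**Oscillation and energy methods.** Arora et al. (2022) analyze period-two oscillations of normalized GD near minimizers. On a quadratic, our Lyapunov function is a bilinear form in consecutive iterates, a device used for threshold networks by Goles et al. (1985). Marumo and Takeda (2024) use the trapezoidal rule to exploit Lipschitz Hessians in accelerated methods.

## 3 Preliminaries

**Notation.** A parameter $W=(W^1,\dots,W^d)$ consists of layers $W^\ell\in\mathbb R^{m_\ell\times r_\ell}$. Transposing if needed, we assume $m_\ell\ge r_\ell$, and we set $r=\sum_\ell r_\ell$. We identify $W$ with a block-diagonal matrix. Thus the spectral norm $\|W\|_{\rm op}$ is a maximum over layers and the nuclear norm $\|W\|_*$ is a sum. A *contraction* is a parameter $X$ with $\|X\|_{\rm op}\le1$.

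Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are sorted decreasingly *within each layer*, and sums over $i$ range over all layers. We write $\operatorname{sym}Z=(Z+Z^\top)/2$ and $|G|=(G^\top G)^{1/2}$. If $G=USV^\top$ is a compact SVD, then $\operatorname{polar}(G)=UV^\top$.

### 3.1 Optimization problem

We minimize a $C^2$ function $f$ with infimum $f^*$, starting from $W_0$ with $f(W_0)-f^*\le\Delta$. Its Hessian, as a linear map, is $H(W)$. Put $L_0=\max_{\|X\|_{\rm op}\le1}\langle X,H(W_0)[X]\rangle$.

**Assumption 3.1 (Lipschitz Hessian).** For all $W,W'$ and all contractions $X$,
$$\|H(W)[X]-H(W')[X]\|_*\le s_*\|W-W'\|_{\rm op}.$$

Shen et al. bound the Euclidean operator norm of $\nabla^3f$ by $s$, which implies Assumption 3.1 with $s_*=sr^{3/2}$. Our main theorem needs nothing else.

**Assumption 3.2 (Spectral norm Lipschitz smooth).** For all $W,W'$, $\|\nabla f(W)-\nabla f(W')\|_*\le L_*\|W-W'\|_{\rm op}$.

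This implies $L_0\le L_*$. In the stochastic setting, gradient samples are independent and unbiased, with Frobenius variance at most $\nu^2$.

**Definition 3.3.** A *spectral gauge* is a function $\phi(G)$ of the sorted singular values of the layers of $G$ that is nondecreasing in each of them, positively homogeneous, and $1$-Lipschitz in $\ell_1$. We write $L_\phi$ for any bound on $\phi(H(W)[X])$ over all $W$ and all contractions $X$.

Examples are the Schatten norms, the norm $\|G^\ell\|_*$ of one layer, and, for a single matrix,
$$\operatorname{tail}_k(G)=\sum_{i>k}\sigma_i(G)=\min_{\operatorname{rank}Z\le k}\|G-Z\|_* .$$
Every spectral gauge satisfies $\phi\le\|\cdot\|_*$, so we may take $L_\phi\le L_*$.

### 3.2 Muon

**Algorithm 1 (Muon).** Fix $\eta>0$, $\beta\in[0,1)$ and a batch size $B$. For $t=0,1,\dots$:

1. Compute a minibatch gradient $\widehat G_t$ at $W_t$.
2. Set $M_t=\beta M_{t-1}+(1-\beta)\widehat G_t$, with $M_0=\widehat G_0$.
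3. Set $O_t=\operatorname{polar}(M_t)$ and $W_{t+1}=W_t-\eta O_t$.

**Algorithm 2 (Simplified Muon)** is Algorithm 1 with $\beta=0$ and exact gradients. When all layers are scalars, it is sign descent.

Write $G_t=\nabla f(W_t)$ and $H_t=H(W_t)$. Define the *curvature matrix* and the *alignment error* by
$$\mathbf J_t=\operatorname{sym}\big(O_t^\top H_t[O_t]\big),\qquad \gamma_t=\|G_t\|_*-\langle G_t,O_t\rangle\ge0 .$$
The trace of $\mathbf J_t$ is the quantity $J_t$ of Shen et al. For Algorithm 2, $\gamma_t=0$.

## 4 Convergence Analysis of Muon

The proofs of the results in this section are in Appendices A–D.

### 4.1 Without uniform Lipschitz smoothness

Our main theorem says that two consecutive gradients share the matrix $\eta\mathbf J_t$ between them. We allow arbitrary contractions as updates, so noise, momentum and inexact orthogonalization all enter through $\gamma_t$.

**Theorem 4.1.** *Under Assumption 3.1, let $W_{t+1}=W_t-\eta O_t$ with contractions $O_t$. There are block-diagonal positive semidefinite matrices $P_t$ and $P_t'$, whose eigenvalues are layer by layer the singular values of $G_t$ and $G_{t+1}$, such that*
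$$
\frac1T\sum_{t<T}\big\|P_t+P_t'-\eta\mathbf J_t\big\|_*\;\le\;\mathcal E:=\frac{2\Delta}{\eta T}+\frac{\eta L_0}{4T}+s_*\eta^2+\frac2T\sum_{t<T}\gamma_t .
$$

For Algorithm 2, the proof tracks
$$\Phi_t=f(W_t)-\tfrac\eta2\|G_t\|_*$$
instead of the loss. Up to a third-order error, $\Phi_t$ decreases at every step, however large the curvature is. The decrease is the trace of a positive semidefinite matrix, so an excess in one direction cannot be hidden by a deficit in another.

**Corollary 4.2.** *In the setting of Theorem 4.1, the average over $t<T$ of each of the following is at most $\mathcal E$.*

1. ***Singular values:*** $\sum_i\big(\sigma_i(G_t)-\eta\lambda_i(\mathbf J_t)\big)_+$.
2. ***Layers:*** $\sum_\ell\big|\,\|G_t^\ell\|_*+\|G_{t+1}^\ell\|_*-\eta\operatorname{tr}\mathbf J_t^\ell\,\big|$.
3. ***Gauges:*** $\sup_\phi\big(\phi(G_t)-\eta\,\phi(H_t[O_t])\big)$, *over all spectral gauges.*
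4. ***Reversal, for Algorithm 2:*** $\frac12\big\|(O_t+O_{t+1})|G_{t+1}|^{1/2}\big\|_{\rm F}^2$.

Item 2 is two-sided, so it identifies the level at which each layer settles. Item 4 says that the updates nearly reverse at most steps, in the directions that carry the gradient.

**Corollary 4.3.** *Let Assumption 3.1 hold, and also Assumption 3.2 if $\beta>0$. Set $\widetilde L=L_\phi+4\beta L_*/(1-\beta)$, and run Algorithm 1 with*
$$\eta=\min\Big\{\frac{\epsilon}{4\widetilde L},\sqrt{\frac{\epsilon}{4s_*}},\sqrt{\frac{4\Delta}{L_0}}\Big\},\qquad B\ge\frac{256\,r\nu^2}{\epsilon^2}.$$
*Then $\frac1T\sum_{t<T}\mathbb E\,\phi(G_t)\le\epsilon$ for*
$$T=\Big\lceil\frac{12\Delta}{\eta\epsilon}\Big\rceil=O\Big(1+\frac{\widetilde L\Delta}{\epsilon^2}+\frac{\sqrt{s_*}\,\Delta}{\epsilon^{3/2}}+\frac{\sqrt{L_0\Delta}}{\epsilon}\Big).$$

Without momentum, the leading term contains only the curvature that $\phi$ sees. For $\phi(G)=\|G^\ell\|_*$, this is the Lipschitz constant of the gradient of layer $\ell$, including its coupling to other layers. The next lemma bounds $L_\phi$ for the three Hessian models of Shen et al.

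**Lemma 4.4.** *For a single layer, suppose one of the following structures holds at every point. The matrices $A,A',\Lambda$ may depend on the point.*

| Hessian structure | Gauge | Valid $L_\phi$ | Valid $L_*$ |
|---|---|---|---|
| Frobenius norm smoothness $L$ | Frobenius norm | $\sqrt r\,L$ | $rL$ |
| $H[X]=AXA'$, with singular values at most $a_i$ and $a_i'$ | Schatten-$p$ norm | $\big(\sum_{i\le r}(a_ia_i')^p\big)^{1/p}$ | $\sum_{i\le r} a_ia_i'$ |
| The same | $\operatorname{tail}_{2k}$ | $\sum_{k<i\le r}a_ia_i'$ | $\sum_{i\le r} a_ia_i'$ |
| $\pm H\preceq I\otimes\Lambda$, with $0<\lambda_i(\Lambda)\le a_i$ | $\operatorname{tail}_k$ | $\big(\sum_ia_i\sum_{i>k}a_i\big)^{1/2}$ | $\sum_ia_i$ |

In the Kronecker model, the top $k$ eigenvalues of both factors therefore drop out of the leading term for all but $2k$ singular values of the gradient.

### 4.2 Spectral and Frobenius norm Lipschitz smooth

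We now determine the worst-case complexity with exact gradients in three settings.

- **(a) A flat layer.** There are two layers, $r_1\ge5$, and $\phi(G)=\|G^2\|_*$.
- **(b) The bulk of a layer.** There is one layer, and $\phi=\operatorname{tail}_k$ with $5\le k\le r/4$.
- **(c) The Frobenius norm.** There is one layer, $r\ge6$, and $\phi=\|\cdot\|_{\rm F}$.

In (a) and (b), the class consists of the functions with constants $\Delta$, $s_*$ and $L_\phi\le L_*$. In (c), it consists of the functions with gap at most $\Delta$, Frobenius norm smoothness $L$ and Euclidean third-derivative bound $s$. There we put $(L_\phi,L_*,s_*)=(\sqrt rL,\,rL,\,sr^{3/2})$.

Let $N(\eta,\beta)$ be the supremum, over the class, of the first $t$ at which Algorithm 1 has $\phi(G_t)\le\epsilon$.

**Theorem 4.5.** *Fix $\beta_0<1$. There is $c>0$, depending only on $\beta_0$, with the following property. Suppose that $\epsilon^2\le c\Delta L_\phi$ and $\epsilon^3\le c\Delta^2s_*$, where in setting (c) these two conditions use $L,s$ in place of $L_\phi,s_*$. Then in each setting and for all $\beta\in[0,\beta_0]$,*
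$$\inf_{\eta>0}N(\eta,\beta)=\Theta(\mathcal T),$$
*with $\mathcal T$ as in (3) and constants depending only on $\beta_0$. The lower bound holds already for convex functions.*

In setting (c), as $\epsilon\to0$, the complexity is
$$\Theta\big((\sqrt r+\beta r)\,L\Delta\,\epsilon^{-2}\big).$$
The one-step analysis gives the factor $r$. That factor is correct for fixed positive momentum, and also when third derivatives are unrestricted. For Simplified Muon with a Lipschitz Hessian, it is too large by $\sqrt r$.

The role of momentum comes from a period-three orbit. Any positive lag lets three sharp coordinates travel uphill forever and feed energy into a flat direction. Theorem 4.1 rules this out for $\beta=0$, up to its third-order term.

#### 4.2.1 Comparison with GD

**Proposition 4.6.** *In settings (a) and (b), under the conditions of Theorem 4.5, the class contains a function with the following property. For every constant stepsize, either the loss of GD tends to infinity, or GD needs $\Omega(L_*\Delta\epsilon^{-2})$ iterations to reach $\phi(\nabla f)\le\epsilon$. In (b), the bound is $\Omega(rL_*\Delta\epsilon^{-2})$.*

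As $\epsilon\to0$, Simplified Muon thus beats stable GD by a factor of order at least $L_*/L_\phi$ in (a) and $rL_*/L_\phi$ in (b). These factors are unbounded in a fixed dimension. In contrast, comparing the standard constants $L_*$ and $rL$ can certify a gain of at most $r$, because the best constants satisfy $L\le L_*$.

The gain concerns the flat part of the problem. For the full nuclear norm we recover the known rate. In setting (c), the bound $O(L\Delta\epsilon^{-2})$ for GD remains better than Muon's.

### 4.3 Layerwise Lipschitz smooth

The same mechanism improves rates for the loss itself. Given $\alpha_1,\dots,\alpha_d>0$, define $\|X\|_\alpha^2=\sum_\ell\alpha_\ell\|X^\ell\|_{\rm F}^2$, with dual norm $\|\cdot\|_{\alpha^{-1}}$.

**Assumption 4.7.** For all $W,W'$, $\|\nabla f(W)-\nabla f(W')\|_{\alpha^{-1}}\le\|W-W'\|_\alpha$.

The layers may be coupled. Put $\bar L=\sum_\ell r_\ell\alpha_\ell$ and $K=\bar L/\alpha_{\min}$. Below, $\kappa\ge1$ is the condition number that would remain after rescaling each layer by its own curvature. Muon does not perform this rescaling.

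**Theorem 4.8.** *Under Assumptions 3.1 and 4.7, suppose $f(W)-f^*\le\frac\kappa2\|\nabla f(W)\|_{\alpha^{-1}}^2$ for all $W$. Run Algorithm 2 in stages with geometrically decreasing stepsizes, starting each stage at the best iterate of the previous one. With the schedule in Appendix C, it reaches $f-f^*\le\epsilon\le\Delta/2$ within*
$$O\Big(\kappa\sqrt K\log\frac\Delta\epsilon+\sqrt{s_*}\,\Delta^{1/4}(\kappa/\alpha_{\min})^{3/4}\Big)$$
*iterations.*

The next theorem uses the star convexity and bounded-iterates assumptions of Shen et al., together with a growth condition. It has no dependence on $\alpha_{\min}$.

**Theorem 4.9.** *Under Assumptions 3.1 and 4.7, suppose a minimizer $W^*$ satisfies, for all $W$,*
$$\frac1{2\kappa}\|W-W^*\|_\alpha^2\le f(W)-f^*\le\langle\nabla f(W),W-W^*\rangle .$$
*Suppose the iterates of Algorithm 2 obey $\|W_t-W^*\|_{\rm op}\le D$. If $\eta\le D$ and $T\ge8D/\eta$, then*
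$$\min_{t<T}f(W_t)-f^*\le2e^{-\eta T/(8D)}\Delta+(5\kappa\bar L+s_*D)\,\eta^2 .$$
*Hence precision $\epsilon$ is reached in $\widetilde O\big(1+\sqrt{(\kappa\bar L+s_*D)D^2/\epsilon}\,\big)$ iterations.*

#### 4.3.1 Comparison with GD

The one-step analysis gives $\kappa K\log(\Delta/\epsilon)$ and $\widetilde O(\bar LD^2/\epsilon)$ in these two settings. Simplified Muon attains the square root of $K$ and of $1/\epsilon$, without momentum.

Constant-stepsize GD does not. Take two scalar layers and $f=\frac12(u^2+4\epsilon v^2)$, started at $(1,1)$ with $\epsilon\le1/8$. Then $\kappa=D=1$, $s_*=0$, $\bar L\le2$ and $K=\Theta(1/\epsilon)$. A GD stepsize above $2$ keeps $|u_t|\ge1$. A stepsize at most $2$ keeps $v_t\ge1-8\epsilon t$. So GD needs $\Omega(1/\epsilon)$ iterations, against $\widetilde O(\epsilon^{-1/2})$ for Muon.

## 5 Conclusions and future directions

For Simplified Muon, curvature along the trajectory sets a separate floor for each singular value of the gradient, and it does not slow the approach to the other floors. This yields the exact order of the constant-stepsize complexity for a flat layer, for the bulk of a layer, and for the Frobenius norm.

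Our lower bounds concern Muon's own iterates and constant stepsizes. They leave open what schedules or iterate averaging can achieve. Since practical Muon uses large momentum, it would also be valuable to find conditions that exclude the period-three orbit, or a form of momentum that preserves Theorem 4.1.

## References

- S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
- J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.
- E. Goles, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics*, 1985.
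- A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- J. Li, M. Hong. A note on the convergence of Muon and further. arXiv:2502.02900, 2025.
- J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
- N. Marumo, A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM Journal on Optimization*, 2024.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
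- A. Riabinin, E. Shulgin, K. Gruntkowska, P. Richtárik. Gluon: Making Muon & Scion great again! Preprint, 2025.
- L. Sagun, U. Evci, V. U. Güney, Y. Dauphin, L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
- W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang. On the convergence analysis of Muon. *TMLR*, 2026. arXiv:2505.23737.
- H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
- S. Wang, F. Zhang, J. Li, D. Bergemann, Z. Yang. Why Muon outperforms Adam: A curvature perspective. arXiv:2606.04662, 2026.
- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
- Y. Zhang, C. Chen, T. Ding, Z. Li, R. Sun, Z.-Q. Luo. Why transformers need Adam: A Hessian perspective. NeurIPS, 2024.

## Appendix

Appendix A collects the lemmas. Appendix B proves the nonconvex upper bounds, Appendix C the function-value bounds, and Appendix D the lower bounds.

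## A Lemmas

We use four standard facts (Bhatia, 1997, Chapters III–IV), applied layer by layer. Here $S,S'$ are symmetric.

- **Weyl.** If $S\preceq S'$, then $\lambda_i(S)\le\lambda_i(S')$.
- **Fan–Hoffman.** For square $Z$, $\lambda_i(\operatorname{sym}Z)\le\sigma_i(Z)$. Hence $\lambda_i(\operatorname{sym}(O^\top A))\le\sigma_i(A)$ for every contraction $O$.
- **Lidskii–Mirsky.** $\sum_i|\lambda_i(S)-\lambda_i(S')|\le\|S-S'\|_*$. The same holds for singular values of general matrices.
- **Horn.** The singular values of a product are weakly majorized by the entrywise product of the singular values of its factors.

**Lemma A.1.** *Let $A,A'$ be parameters, let $O$ be a contraction, and put $\delta=\|A\|_*+\|A'\|_*-\langle A+A',O\rangle$. There are block-diagonal $P,P'\succeq0$ with eigenvalues $\sigma(A),\sigma(A')$ such that*
$$R:=P+P'-\operatorname{sym}\big(O^\top(A+A')\big)\succeq0,\qquad\operatorname{tr}R=\delta .$$
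*Moreover, $\sum_i(\sigma_i(A)-\sigma_i(A+A'))_+\le\delta$.*

*Proof.* In each layer, write $\operatorname{sym}(O^\top A)=V\operatorname{diag}(\lambda_i)V^\top$ and set $P=V\operatorname{diag}(\sigma_i(A))V^\top$. By Fan–Hoffman, $P\succeq\operatorname{sym}(O^\top A)$. The difference has trace $\|A\|_*-\langle A,O\rangle$. Construct $P'$ from $A'$ in the same way and add.

For the last claim, put $S=P+P'-R$. Weyl gives $\sigma_i(A)\le\lambda_i(S+R)$, and Fan–Hoffman gives $\lambda_i(S)\le\sigma_i(A+A')$. Now apply Lidskii–Mirsky to $S+R$ and $S$. ∎

For any run with contractions $O_t$, define
$$\Phi_t=f(W_t)-\tfrac\eta2\langle G_t,O_t\rangle,\qquad \delta_t=\|G_t\|_*+\|G_{t+1}\|_*-\langle G_t-G_{t+1},O_t\rangle\ge0 .$$

**Lemma A.2.** *Under Assumption 3.1,*
$$\Phi_{t+1}\le\Phi_t-\frac\eta2(\delta_t-\gamma_t-\gamma_{t+1})+\frac{s_*\eta^3}{12}.$$

*Proof.* Let $h(\tau)=f(W_t-\tau O_t)$. Its second derivative is $s_*$-Lipschitz, so $|h'''|\le s_*$ almost everywhere. Two integrations by parts give
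$$h(\eta)-h(0)-\frac\eta2\big(h'(0)+h'(\eta)\big)=-\frac12\int_0^\eta\tau(\eta-\tau)h'''(\tau)\,d\tau\le\frac{s_*\eta^3}{12}.$$
Thus $f(W_{t+1})-f(W_t)\le-\frac\eta2\langle G_t+G_{t+1},O_t\rangle+s_*\eta^3/12$. In the difference $\Phi_{t+1}-\Phi_t$, the term $\langle G_t,O_t\rangle$ cancels, leaving
$$\Phi_{t+1}-\Phi_t\le-\frac\eta2\langle G_{t+1},O_t+O_{t+1}\rangle+\frac{s_*\eta^3}{12}.$$
By the definitions, $\langle G_{t+1},O_t+O_{t+1}\rangle=\delta_t-\gamma_t-\gamma_{t+1}$. ∎

The next estimate is the usual momentum-tracking argument, as in Shen et al.

**Lemma A.3.** *For Algorithm 1, with Assumption 3.2 if $\beta>0$,*
$$\mathbb E\gamma_t\le\frac{2\beta\eta L_*}{1-\beta}+2\nu\sqrt{r/B}.$$

*Proof.* Since $\langle M_t,O_t\rangle=\|M_t\|_*$, we have $\gamma_t\le2\|M_t-G_t\|_*$. Let $C_0=G_0$ and $C_t=\beta C_{t-1}+(1-\beta)G_t$. Then
$$C_t-G_t=\beta(C_{t-1}-G_{t-1})+\beta(G_{t-1}-G_t),$$
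so $\|C_t-G_t\|_*\le\beta\eta L_*/(1-\beta)$. The matrix $M_t-C_t$ is a convex combination of minibatch errors, each with expected nuclear norm at most $\nu\sqrt{r/B}$. ∎

### Proof of Lemma 4.4

Let $X$ be a contraction. The first row follows from $\|H[X]\|_{\rm F}\le L\|X\|_{\rm F}\le L\sqrt r$ and $\|\cdot\|_*\le\sqrt r\|\cdot\|_{\rm F}$. The second follows from Horn's inequality.

For the third, let $A_k,A_k'$ be best rank-$k$ approximations of $A,A'$. The matrices $AXA'$ and $(A-A_k)X(A'-A_k')$ differ by a matrix of rank at most $2k$. Apply Horn's inequality to the latter product.

For the fourth, the hypothesis gives $H[X]=Z\Lambda^{1/2}$ with $\|Z\|_{\rm F}\le\|X\Lambda^{1/2}\|_{\rm F}\le\sqrt{\operatorname{tr}\Lambda}$. Let $\Pi$ project off the top $k$ eigenvectors of $\Lambda$. Then
$$\operatorname{tail}_k(H[X])\le\|Z\Lambda^{1/2}\Pi\|_*\le\|Z\|_{\rm F}\|\Lambda^{1/2}\Pi\|_{\rm F}.$$
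The case $k=0$ gives $L_*$. ∎

## B Nonconvex

### B.1 Proof of Theorem 4.1

The statement does not involve $O_T$, so we set $O_T=\operatorname{polar}(G_T)$, which gives $\gamma_T=0$. At the start, $\Phi_0\le f(W_0)+\frac\eta2\gamma_0$.

Since $\|W_T-W_0\|_{\rm op}\le\eta T$, we have $\langle O_T,H_T[O_T]\rangle\le L_0+s_*\eta T$. Taylor's theorem at half a step then gives
$$f^*\le f\big(W_T-\tfrac\eta2O_T\big)\le\Phi_T+\frac{\eta^2}{8}(L_0+s_*\eta T)+\frac{s_*\eta^3}{48}.$$
Sum Lemma A.2 over $t<T$ and use $\frac1{12}+\frac18+\frac1{48}=\frac{11}{48}$:
$$\frac\eta2\sum_{t<T}\delta_t\le\Delta+\frac{\eta^2L_0}{8}+\frac{11}{48}s_*\eta^3T+\eta\sum_{t<T}\gamma_t .$$
Therefore
$$\frac1T\sum_{t<T}\delta_t\le\mathcal E-\tfrac12s_*\eta^2. \tag{4}$$

Apply Lemma A.1 with $A=G_t$, $A'=-G_{t+1}$ and $O=O_t$ to obtain $P_t,P_t',R_t$. Since $R_t\succeq0$, its nuclear norm is $\delta_t$. Assumption 3.1 gives
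$$\|G_t-G_{t+1}-\eta H_t[O_t]\|_*\le \tfrac12s_*\eta^2 .$$
The map $Z\mapsto\operatorname{sym}(O_t^\top Z)$ does not increase the nuclear norm. Hence
$$e_t:=\|P_t+P_t'-\eta\mathbf J_t\|_*\le\delta_t+\tfrac12s_*\eta^2 .$$
Averaging and using (4) proves the theorem. ∎

### B.2 Proof of Corollary 4.2

By Weyl, $\sigma_i(G_t)\le\lambda_i(P_t+P_t')$. Lidskii–Mirsky then bounds item 1 by $e_t$. Taking the trace in each layer bounds item 2 by $e_t$.

By Fan–Hoffman, $\lambda_i(\mathbf J_t)\le\sigma_i(H_t[O_t])$. So the sorted list $\min\{\sigma_i(G_t),\eta\sigma_i(H_t[O_t])\}$ is within $\ell_1$ distance $e_t$ of $\sigma(G_t)$. Definition 3.3 gives $\phi(G_t)\le\eta\phi(H_t[O_t])+e_t$ for every gauge, which proves item 3.

For item 4, put $S=|G_{t+1}|$, so that $O_{t+1}S=G_{t+1}$. Expanding the square and using that both updates are contractions,
$$\tfrac12\|(O_t+O_{t+1})S^{1/2}\|_{\rm F}^2\le\operatorname{tr}S+\langle G_{t+1},O_t\rangle=\delta_t .$$
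Now use (4). ∎

### B.3 Proof of Corollary 4.3

Corollary 4.2 holds on every sample path. With Lemma A.3, it gives
$$\frac1T\sum_{t<T}\mathbb E\,\phi(G_t)\le\eta\widetilde L+s_*\eta^2+\Big(\frac{2\Delta}{\eta T}+\frac{\eta L_0}{4T}\Big)+4\nu\sqrt{r/B}.$$
Since $\eta^2L_0\le4\Delta$, the bracket is at most $3\Delta/(\eta T)$. Each of the four summands is therefore at most $\epsilon/4$. The argument is unchanged if $L_0$ is replaced by an upper bound. ∎

## C Function values

Every contraction satisfies $\|X\|_\alpha\le\sqrt{\bar L}$. Assumption 4.7 thus gives $\|H[X]\|_{\alpha^{-1}}\le\sqrt{\bar L}$. By duality $\|\cdot\|_*\le\sqrt{\bar L}\,\|\cdot\|_{\alpha^{-1}}$, so Assumption 3.2 holds with $L_*=\bar L$.

### C.1 Proof of Theorem 4.8

The function $\phi=\sqrt{\alpha_{\min}}\,\|\cdot\|_{\alpha^{-1}}$ is a spectral gauge with $L_\phi=\sqrt{\alpha_{\min}\bar L}$. With $\mu=\alpha_{\min}/\kappa$, the hypothesis reads $f-f^*\le\phi(\nabla f)^2/(2\mu)$.

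In stage $j\ge0$, use the stepsize and length from Corollary 4.3 with gap $\Delta_j=2^{-j}\Delta$, accuracy $\sqrt{\mu\Delta_j}$, and $\bar L$ in place of $L_0$. If the stage starts with gap at most $\Delta_j$, some iterate has $\phi(G_t)^2\le\mu\Delta_j$. Its best iterate then has gap at most $\Delta_{j+1}$.

The length of stage $j$ is
$$O\big(1+L_\phi/\mu+\sqrt{\bar L/\mu}+\sqrt{s_*}\,\Delta_j^{1/4}\mu^{-3/4}\big).$$
The first three terms are $O(\kappa\sqrt K)$, and the last is summable in $j$. Sum over $\lceil\log_2(\Delta/\epsilon)\rceil$ stages. ∎

### C.2 Proof of Theorem 4.9

Put $F_t=f(W_t)-f^*$ and $\Psi_t=\Phi_t-f^*\le F_t$. Obtain $Z_t$ from $G_t$ by replacing each singular value with $\min\{\sigma_i(G_t),\sigma_i(G_t-G_{t+1})\}$. Lemma A.1 and Assumption 4.7 give
$$\|G_t-Z_t\|_*\le\delta_t,\qquad\|Z_t\|_{\alpha^{-1}}\le\|G_t-G_{t+1}\|_{\alpha^{-1}}\le\eta\sqrt{\bar L}.$$
By star convexity and the growth condition,
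$$F_t\le\langle G_t,W_t-W^*\rangle\le\eta\sqrt{2\kappa\bar LF_t}+D\delta_t\le\tfrac12F_t+\kappa\bar L\eta^2+D\delta_t .$$

Set $\rho=\eta/(8D)$, $b=(4\kappa\bar L+\frac23s_*D)\eta^2$ and $F=\min_{t<T}F_t$. Inserting the resulting lower bound on $\delta_t$ into Lemma A.2 yields, for $t<T$,
$$\Psi_{t+1}\le\Psi_t-2\rho F_t+\rho b\le(1-\rho)\Psi_t-\rho(F-b).$$
With $\omega=(1-\rho)^T\le e^{-\rho T}<\frac12$, this gives $\Psi_T\le\omega\Delta-(1-\omega)(F-b)$.

Smoothness at half a step gives $\Psi_T\ge-\bar L\eta^2/8$. Hence $F\le b+2\omega\Delta+\bar L\eta^2/4$, which proves the claim because $\kappa\ge1$. ∎

## D Lower bounds

In this appendix, $C$, $c_1$ and implied constants depend only on $\beta_0$. The constant $c$ of Theorem 4.5 is chosen last and sufficiently small.

### D.1 Three ways to climb

Let $q\ge0$ be smooth and convex on $\mathbb R^5$. Write $h_2,h_3$ for the suprema of the operator norms of $\nabla^2q,\nabla^3q$. Let $p$ be a linear function whose coefficients have $\ell_1$ norm at most $3$.

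Run Algorithm 1 on $q+p$ with five scalar layers, exact gradients, unit stepsize and $x_0=0$. We say that $(q,p)$ *climbs for $n$ steps* if $p(x_t)\ge t-2$ for $0\le t\le n$.

**Lemma D.1.** *The following pairs exist.*

1. *For every integer $n\ge1$, a pair with $q(0)\le1$, $h_2\le Cn$ and $h_3=0$ that climbs for $n$ steps.*
2. *If $\beta>0$, a pair with $q(0),h_2\le C/\beta$ and $h_3=0$ that climbs forever.*
3. *If $\beta\le1/4$, a pair with $q(0),h_2,h_3\le C$ that climbs forever.*

*Proof.* Write $x=(u,v_1,v_2)$ with $u\in\mathbb R^3$. We first describe two building blocks.

**A switch.** Put $z=(v_1-v_2)/2$ and $w=(3v_1+v_2)/2$. For a convex quadratic $Q(u,z)\ge0$ and a number $R>0$, let
$$q=Q(u,z)+\tfrac\Gamma2w^2,\qquad\Gamma=\frac{2R}{(1-\beta)^2},$$
and let $p$ depend only on $u$. Suppose $\partial_zQ<0$ at time $0$. We claim that $z_t=1$ and $w_t=(-1)^{t-1}$ for $t\ge1$, provided $|\partial_zQ|\le R$ at all earlier iterates.

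The partial derivatives in $v_1$ and $v_2$ are $\frac12(3\Gamma w+\partial_zQ)$ and $\frac12(\Gamma w-\partial_zQ)$. The first step therefore moves $(v_1,v_2)$ to $(1,-1)$, so $z_1=w_1=1$. Suppose the claim holds through time $t\ge1$. The momentum average of $w$ is then
$$(-1)^{t-1}(1-\beta)\frac{1-(-\beta)^t}{1+\beta},$$
which has magnitude at least $(1-\beta)^2$. The momentum average of $\partial_zQ$ has magnitude at most $R$. So both buffers have sign $(-1)^{t-1}$. The next step leaves $z$ unchanged and flips $w$, proving the claim.

**A three-cycle.** Let $\Pi$ project $\mathbb R^3$ onto the vectors with zero sum, and put $\hat u=(1,0,-1)+\frac32\Pi u$. Suppose that at each time the buffer of $u_i$ is positive when $\hat u_i\in\{1,0\}$ and negative when $\hat u_i=-1$. Then $\hat u$ follows
$$(1,0,-1)\to(0,-1,1)\to(-1,1,0)\to(1,0,-1),$$
and $-(u_1+u_2+u_3)$ increases by one per step.

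**Part 1.** Put $a=1+2/(1-\beta)$. Use the switch with
$$Q=\frac{(u_1-anz)^2}{2n}+\frac{(1-z)^2}{2},\qquad p=u_1,\qquad R=a(a+1)n.$$
At time $0$, $\partial_zQ=-1$ and $\partial_{u_1}(q+p)=1$, so $u_1$ moves to $-1$. While $z=1$ and $-1\le u_1\le n$, we have $|\partial_zQ|\le R$ and $\partial_{u_1}(q+p)\le2-a<0$.

At time $1$ the buffer of $u_1$ is at most $\beta+(1-\beta)(2-a)=-1$, and it then stays negative. By induction, $u_1=t-2$ at each time $1\le t\le n$. The bounds on $q(0)$, $h_2$ and $h_3$ are immediate.

**Part 2.** Put
$$\theta=\frac{1-\beta}{1+\beta+\beta^2},\qquad b=\frac2{\theta\beta},\qquad e=\theta(1,\beta,-1-\beta)-(1,0,-1).$$
The vector $e$ has zero sum and entries in $[-1,1]$. Use the switch with
$$Q=\tfrac b3\|\hat u+(1-z)e\|_2^2+2b(1-z)^2,\qquad p=-(u_1+u_2+u_3),\qquad R=6b.$$
On the claimed orbit, $\hat u+(1-z)e$ has entries in $[-1,1]$. The first term of $Q$ thus contributes at most $2b$ to $|\partial_zQ|$, and both hypotheses of the switch hold.

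The gradient of $q+p$ in $u$ is $b(\hat u+(1-z)e)-(1,1,1)$. Define $m(1)=\theta$, $m(0)=\theta\beta$ and $m(-1)=-\theta(1+\beta)$. These values satisfy
$$m(0)=\beta m(1),\qquad m(-1)=\beta m(0)-(1-\beta),\qquad m(1)=\beta m(-1)+(1-\beta).$$
By the choice of $e$, the buffer of $u_i$ equals $b\,m(\hat u_i)-1$ at time $0$. The three identities propagate this formula to all times. Since $b\theta\ge b\theta\beta=2$, the buffers have the signs required by the three-cycle. Finally, $b\le C/\beta$ gives the stated bounds.

**Part 3.** Fix a smooth convex $\psi\ge0$ with bounded second and third derivatives and
$$\psi'(1)=7,\qquad\psi'(0)=6,\qquad\psi'(-1)=-13.$$
Take $q=\frac23\sum_i\psi(\hat u_i)$ and $p=-(u_1+u_2+u_3)$. The three prescribed slopes sum to zero. On the three-cycle, the partial derivatives of $q+p$ are therefore $6$, $5$ and $-14$ at $\hat u_i=1$, $0$ and $-1$.

All buffers have magnitude at most $14$, and $5(1-\beta)>14\beta$. So each buffer has the sign of the current partial derivative, and the cycle continues forever. ∎

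### D.2 Proof of Theorem 4.5

**Upper bound.** Corollary 4.3 gives the second entry of (3). For the first, Shen et al. (2026, Theorem 4.7) show that with exact gradients
$$\frac1T\sum_{t<T}\|G_t\|_*\le\frac{\Delta}{\eta T}+\eta L_*\Big(\frac12+\frac{2\beta}{1-\beta}\Big).$$
Use $\phi\le\|\cdot\|_*$ and take $\eta$ to be a small multiple of $\epsilon/L_*$.

**Lower bound.** Fix $\eta$ and suppose $N=N(\eta,\beta)$ is finite. All our instances start at $W_0=0$ and depend only on diagonal entries. Muon therefore acts on them as sign descent with momentum.

Reserve five disjoint groups of $g$ diagonal positions in the first layer. Take $g=1$ in (a) and (b), and $g=\lfloor(r-1)/5\rfloor\ge r/10$ in (c). Let $x_i(W)$ be the mean of group $i$, divided by $\eta$.

Let $Y$ be diagonal, with equal positive entries summing to one on the following support:

- in (a), one position of the second layer;
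- in (b), all $r-5$ unreserved positions;
- in (c), one unreserved position.

Put $y=\langle Y,W\rangle$. In each setting $\phi(Y)\ge2/3$. Hence any diagonal gradient that agrees with $2\epsilon Y$ on the support of $Y$ has $\phi>\epsilon$.

*Step 1: large stepsizes fail.* Put $a=2\epsilon/L_\phi$. In (a) and (b), take $f=\frac{L_\phi}{2}(y+a)^2$. In (c), take $f=\frac{rL}{2}(\bar w+a)^2$, where $\bar w$ is the mean of all diagonal entries. The gaps are $2\epsilon^2/L_\phi$ and $2\epsilon^2/L$, and these functions lie in the class.

The variable $y$ or $\bar w$ stays in $\eta\mathbb Z$. If $\eta\ge2a$, its distance from $-a$ is always at least $a$, so $\phi(G_t)>\epsilon$ forever. Consequently
$$\eta<4\epsilon/L_\phi,\qquad\epsilon\eta\le4c\Delta. \tag{5}$$

*Step 2: small stepsizes are slow.* Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Set
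$$\varrho=\frac\Delta{8\epsilon},\qquad\chi(v)=2\epsilon\int_{-\infty}^v\zeta(\tau/\varrho)\,d\tau .$$
Then $\chi\ge0$ is convex, $\chi(0)\le\Delta/2$, and $\chi'=2\epsilon$ on $[-\varrho,\infty)$. Also $\chi''\le C\epsilon^2/\Delta$ and $|\chi'''|\le C\epsilon^3/\Delta^2$.

Compose $\chi$ with any linear functional of nuclear norm at most $4$. By the conditions on $\epsilon$, the result uses at most half of each budget that defines the class. On $f=\chi(y)$, we have $y_t=-\eta t$ and $G_t=2\epsilon Y$ for $t\le\varrho/\eta$. Thus
$$N\ge\frac{\Delta}{8\epsilon\eta}. \tag{6}$$

*Step 3: embedding a climbing pair.* Given $(q,p)$, define the convex function
$$f(W)=2\epsilon\eta\,q(x(W))+\chi\big(\eta\,p(x(W))+y\big).$$
The map $W\mapsto\eta x(W)$ satisfies
$$\|\eta x(W)\|_2\le\min\big\{\sqrt5\,\|W\|_{\rm op},\ \|W\|_{\rm F}/\sqrt g\big\}.$$
In (a), the Hessian of the first term of $f$ has no component in the second layer. In (b), its values have rank at most $5\le k$. In both cases that term contributes nothing to $L_\phi$. So in all three settings, $f$ lies in the class provided
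$$C\epsilon\eta\,q(0)\le\Delta,\qquad C\epsilon h_2\le\eta L_*,\qquad C\epsilon h_3\le\eta^2s_* . \tag{7}$$

While the argument of $\chi$ is at least $-\varrho$, every gradient entry in group $i$ equals $\frac{2\epsilon}g\partial_i(q+p)(x)$, and the gradient on the support of $Y$ equals $2\epsilon Y$. Hence $x(W_t)$ follows the dynamics of Appendix D.1, and $y_t=-\eta t$.

If the pair climbs for $n$ steps, induction and (5) keep the argument of $\chi$ at least $-2\eta\ge-\varrho$ through time $n$. Therefore $N>n$ whenever (7) holds.

*Step 4: collecting the terms.* By (5) and (6), $N\gtrsim L_\phi\Delta/\epsilon^2$.

Apply Lemma D.1(1) with $n=\lfloor c_1\eta L_*/\epsilon\rfloor$. For small $c_1$, (5) ensures that (7) holds. If $n=0$, use $N\ge1$ instead. In either case,
$$N\ge c_1\eta L_*/\epsilon. \tag{8}$$
Multiplying (6) and (8) gives $N\gtrsim\sqrt{L_*\Delta}/\epsilon$.

If $\beta>0$, the pair in Lemma D.1(2) must violate (7), because $N$ is finite. So either $\eta\lesssim\epsilon/(\beta L_*)$ or $\eta\gtrsim\beta\Delta/\epsilon$. By (6) in the first case and (8) in the second, $N\gtrsim\beta L_*\Delta/\epsilon^2$.

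If $\beta\le1/4$, the pair in Lemma D.1(3) must also violate (7). It satisfies the first condition by (5), so $\eta\lesssim\max\{\epsilon/L_*,\sqrt{\epsilon/s_*}\}$. By (6),
$$N\gtrsim\min\big\{L_*\Delta\epsilon^{-2},\ \sqrt{s_*}\,\Delta\epsilon^{-3/2}\big\}.$$
For $\beta>1/4$, this follows from the preceding bound. Adding the four lower bounds gives $N\gtrsim\mathcal T$. ∎

### D.3 Proof of Proposition 4.6

Let $u$ be a reserved diagonal entry, and take
$$f=\tfrac{L_*}4(u+a)^2+\chi(y),\qquad a^2=2\Delta/L_*.$$
Each term uses at most half of each budget, and the first contributes nothing to $L_\phi$. So $f$ lies in the class.

If the GD stepsize exceeds $4/L_*$, then $|u_t+a|$ grows geometrically and the loss diverges. Otherwise $y$ decreases by at most $8\epsilon\|Y\|_{\rm F}^2/L_*$ per step. Hence $y_t\ge-\varrho$, and so $\phi(G_t)>\epsilon$, for all
$$t\le\frac{L_*\Delta}{64\,\epsilon^2\|Y\|_{\rm F}^2}.$$
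Finally, $\|Y\|_{\rm F}^{-2}$ equals $1$ in (a) and $r-5\ge3r/4$ in (b). ∎
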